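# Strongly-Local Cut Improvement in Near-Linear Time with a Black-Box Flow Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based cut improvement finds a low-conductance set near a seed set $R$ by solving minimum cut problems with an $\ell_1$ penalty of strength $\varepsilon\le1$. The solutions have volume $O(M)$, where $M=\operatorname{vol}(R)/\varepsilon$, but their location is not known in advance. The SimpleLocal method finds it with up to $\Theta(M)$ calls to a maximum flow solver. We show that on undirected graphs with edge weights at least one, a single call per minimum cut is enough. Our randomized algorithm runs in $M\log^{O(1)}M$ time and uses only approximate flows. With high probability, it outputs a subgraph that has the same minimum cuts as the whole graph and carries a maximum flow. One subgraph serves every value of the conductance parameter and every stronger penalty. Combined with the recent near-linear maximum flow algorithm, this solves the cut improvement objective exactly in expected time $M\log^{O(1)}M$, for integer weights and parameters of $O(\log M)$ bits. This bound is optimal up to logarithmic factors.

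## 1 Introduction and Related Work

A strongly-local flow method has two jobs: to discover which part of a huge graph matters, and to solve a flow problem there. Existing exact methods interleave these jobs, because they learn where to look next from the flow computed so far. Orecchia and Zhu (2014) do this inside specially modified flow algorithms. Veldt, Gleich and Mahoney (2016) designed SimpleLocal so that any flow solver could be used unmodified, at the price of a much weaker runtime bound. They proposed near-linear approximate flows as a way to reduce that price.

We show that the two jobs can be separated. Approximate flows suffice to locate the exact solution in near-linear time, and an exact solver is needed only at the end.

**Cut improvement.** The use of flows to refine a partition goes back to MQI (Lang and Rao, 2004) and Improve (Andersen and Lang, 2008). Orecchia and Zhu made the Improve objective local by increasing the penalty $\varepsilon$ on nodes outside the seed set $R$. Veldt et al. identified this change as $\ell_1$ regularization.

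Write $M=\operatorname{vol}(R)/\varepsilon$. On unweighted graphs, Orecchia and Zhu solve the local objective exactly in time $\tilde O(M^{3/2})$. They obtain a constant-factor guarantee in time $\tilde O(M/\phi)$, where $\phi$ is the conductance of the output. The first bound is the best published one we know of for the exact problem when $\phi$ is unrestricted. SimpleLocal has the bound $O(M^3)$. See Veldt et al. (2019) and Fountoulakis et al. (2023) for extensions and software.

**Why a faster solver is not enough.** Maximum flow can now be computed in near-linear expected time (Wice, 2026). With that solver SimpleLocal is still quadratic, since a call may reveal only one new node.

Local flow routines with bounded heights or path lengths give approximate answers, and their runtime grows with that bound (Henzinger et al., 2017; Chuzhoy et al., 2026). Incremental flow algorithms (Chen et al., 2024) suggest another route, but their overhead exceeds every power of the logarithm, and they replace the solver instead of calling it. Repeated solves on a growing region are also the obstacle for local PageRank, where Li et al. (2026) reduce the overhead to a subpolynomial factor.

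**Earlier ideas that we use.** Our exploration drops tokens on the first unexplored node they reach, as in internal diffusion limited aggregation (Lawler et al., 1992). Its levels resemble an expander hierarchy (Goranci et al., 2021). As in Li et al. (2025), we keep losses from multiplying across levels by computing in the original graph. We pair ball growing (Awerbuch, 1985) with Even–Shiloach trees, a combination familiar from decremental algorithms (e.g., Bernstein et al., 2020). Fair cuts (Li et al., 2023) let us draw conclusions about small parts of a cut from approximate flows.

**Summary of Contributions.** Our main result (Theorem 4) applies to undirected graphs with edge weights at least one. In time $\tilde O(M)$ it produces a local graph on which, with high probability, one maximum flow computation solves the global cut problem exactly. The same local graph works for all values of the conductance parameter and all larger penalties.

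For integer weights and $O(\log M)$-bit parameters, the quotient objective of SimpleLocal then takes $O(\log M)$ flow computations. The expected total time is $\tilde O(M)$ with Wice's solver (Corollary 1).

The proof has three parts.

1. An exploration procedure limits, over its entire history, how many requests can be made inside any set of small boundary and volume (Theorem 1).
2. A static procedure advances through a long succession of near-minimum cuts in few steps (Theorem 2).
3. Using the second procedure to direct the requests of the first uncovers every optimal set (Theorem 3).

## 2 Preliminaries and Notation

The graph $G=(V,E)$ is undirected, has no loops or isolated nodes, and has edge weights at least one. We can look up the weighted degree $d_v$ in constant time and read an adjacency list in time linear in its length. Arithmetic has unit cost.

For a vector $x$, put $x(S)=\sum_{v\in S}x(v)$, and let $\operatorname{vol}(S)=\sum_{v\in S}d_v$. For disjoint sets, $e(S,T)$ is the total weight of the edges between them. The edges leaving $S$ form $\operatorname{cut}(S)$, and $\partial S=e(S,V\setminus S)$. We write $\tilde O(M)$ for $O(M\log^{O(1)}(M+2))$, with no dependence on $|V|$.

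Fix a nonempty seed set $R$ and parameters $\alpha\in(0,1]$ and $\varepsilon>0$. The *augmented graph* $G_R(\alpha,\varepsilon)$ joins a source $s$ to each $v\in R$ with capacity $\alpha d_v$. It joins each $v\notin R$ to a sink $t$ with capacity $\alpha\varepsilon d_v$. (Our $\varepsilon$ is $f(R)+\delta$ in the notation of Veldt et al.) We identify a cut with the set $S\subseteq V$ on its source side. Its capacity is

$$
\alpha\operatorname{vol}(R)+\partial S-\alpha\operatorname{vol}(S\cap R)+\alpha\varepsilon\operatorname{vol}(S\setminus R). \tag{1}
$$

The cut improvement objective is to minimize, over sets with positive denominator, the quotient

$$
\frac{\partial S}{\operatorname{vol}(S\cap R)-\varepsilon\operatorname{vol}(S\setminus R)}. \tag{2}
$$

For $U\supseteq R$, the *local graph of $U$* is the augmented graph after deleting every edge of $G$ with no end in $U$. Capacities at $s$ and $t$ are unchanged. Nodes attached only to $t$ can be ignored, so the local graph has size $O(\operatorname{vol}(U))$.

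**Conventions for Sections 3–5.** In these sections $G$ is an unweighted multigraph. Each node has a positive integer *size* $d_v$ that is at least its degree, and $\operatorname{vol}$ sums sizes. An integer $\ell$ is fixed so that every graph we construct has fewer than $2^\ell$ edges. Section 6 reduces the weighted problem to this setting.

**Tools.** We use three known randomized algorithms for undirected graphs. On $m$ edges with polynomially bounded capacities, each takes time $m\ell^{O(1)}$ and succeeds with high probability.

* **(T1) Congestion approximators** (Räcke et al., 2014; Peng, 2016; Li et al., 2025). There is an integer $q=\ell^{O(1)}$ with the following property. For a connected graph $K$, one can compute a family $\mathcal C_K$ of nonempty proper node sets, with each node in at most $q$ sets. If a vector $x$ sums to zero and $|x(C)|\le\partial_KC$ for all $C\in\mathcal C_K$, then $|x(T)|\le q\,\partial_KT$ for every node set $T$.
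* **(T2) Fair cuts** (Li et al., 2023). For $\zeta\ge\ell^{-O(1)}$ one can compute a $(1+\zeta)$-*fair* $s$-$t$ cut. This means that some feasible $s$-$t$ flow uses at least a $1/(1+\zeta)$ fraction of the capacity of every cut edge, in the direction of the sink side.
* **(T3) Integral routing** (Sherman, 2013; Peng, 2016; Kang and Payor, 2015). If an integral demand can be routed in a multigraph with congestion $3/2$, one can compute an integral routing with congestion $2$. This is a $4/3$-approximate flow followed by flow rounding.

Taking the union of $O(\ell)$ independent families reduces the failure probability of (T1) to $2^{-3\ell}$ even on small graphs, as in Wice (2026, Lemma 3.2). We include this factor in $q$.

## 3 Exploring with Tokens

The procedure Explore maintains two growing sets $W\subseteq U$, both initially empty. The nodes in $U$ are those whose adjacency lists have been read. The set $W$ is an inner region with a small boundary.

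A caller repeatedly *requests* nodes outside $W$. Each request sends one token from that node to an unexplored node. An integer $\Lambda\ge1$ limits how often an edge may be used.

### 3.1 The Explore Procedure

**Levels and blocks.** Every node has a level in $\{0,\dots,\ell+1\}$, initially $0$. The set $U$ consists of the nodes of positive level, and $W$ consists of those of level $\ell+1$. Every edge starts *live* and may later be *retired*.

When a set $X$ is raised to a new level, each connected component $K$ of the live graph on $X$ becomes a *group*. We record $K$ as a fixed graph and compute $\mathcal C_K$ by (T1). The nodes of a group that remain at its level are partitioned into *blocks*. Initially the group is one block.

A live edge is an *$i$-link* if its higher end has level $i\ge1$ and its ends are not in a common block. From a node of level $i$, a *move* either crosses an $i$-link or *jumps* to another node of the same block. The *depth* of a node is the least number of moves needed to reach a lower level. With $h=2\ell+2$, the following invariant holds between requests:

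> Every node of level $1,\dots,\ell$ has depth at most $h$.

Every edge, and every set in every family $\mathcal C_K$, has a counter that starts at zero. A request is served in three stages.

**Stage 1. Walk.** Starting at the requested node, the token follows a shortest sequence of moves to a lower level. It repeats this until it reaches level $0$. Crossing a link increments the counter of that edge. A jump from $u$ to $u'$ in group $K$ increments the counter of each $C\in\mathcal C_K$ containing exactly one of $u,u'$.

The token stays at its final node $v$. If $v$ now holds $d_v$ tokens, we read its adjacency list and raise $\{v\}$ to level $1$.

**Stage 2. Retire.** An edge whose counter has reached $\Lambda$ is retired. When the counter of $C\in\mathcal C_K$ first reaches or exceeds $\Lambda\,\partial_KC$, we retire all edges of $K$ leaving $C$. We also split each remaining block of $K$ into its parts inside and outside $C$.

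No later jump in $K$ crosses $C$. Splitting creates no links, because all edges between the two parts are retired.

**Stage 3. Raise.** While some node $v$ of level $i\in\{1,\dots,\ell\}$ has depth greater than $h$, we do the following. Let $X_r$ be the union of the level-$i$ blocks reachable from $v$ with at most $r$ links and any number of jumps. Let $m_r$ count the $i$-links with an end in $X_r$. Take the least $r$ such that at most $m_r/2$ of these links leave $X_r$, and raise $X_r$ to level $i+1$.

Such an $r\le\ell$ exists. For $r\le\ell$, the depth of $v$ ensures that no link joins $X_r$ to a lower level. If $r=0$ fails the test, then $m_0\ge1$. If $r\ge1$ fails, then $m_r>2m_{r-1}$, since the links touching $X_{r-1}$ stay inside $X_r$. Failure for every $r\le\ell$ would therefore require at least $2^\ell$ known edges.

### 3.2 Guarantees of Explore

Let $n(v)$ be the number of requests made at $v$ so far, and let $N=n(V)$. Put $Q=\ell h(1+2q)$, which does not depend on $\Lambda$.

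**Theorem 1.** *Suppose $N<2^\ell$ and all calls to (T1) succeed. After every request, however the requests are chosen:*

*(a) $\operatorname{vol}(U)\le N$, and the total time used is $N\ell^{O(1)}$.*

*(b) At most $QN/\Lambda$ distinct edges have ever belonged to $\operatorname{cut}(W)$.*

*(c) Every $T\subseteq V$ satisfies $n(T)\le\operatorname{vol}(T)+Q\Lambda\,\partial_UT$, where $\partial_UT$ counts the edges leaving $T$ that have an end in $U$.*

*Proof.* **(b)** Let $E_i$ be the set of edges that have ever been $i$-links. New $(i+1)$-links appear only when some $X_r$ is raised from level $i$. Consider the live edges touching $X_r$ at that moment.

* Those inside $X_r$ end up inside blocks.
* Those going to level $i+1$ or higher keep their status.
* The rest are the $i$-links leaving $X_r$.

So the step creates at most $m_r/2$ new $(i+1)$-links, while $m_r$ edges permanently cease to be $i$-links. Hence $|E_{i+1}|\le|E_i|/2$.

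Each $v\in U$ holds $d_v$ tokens, so $|E_1|\le\operatorname{vol}(U)\le N<2^\ell$. It follows that $E_{\ell+1}$ is empty. Every edge of $\operatorname{cut}(W)$ is therefore retired.

A token makes at most $\ell h$ moves and so causes at most $Q$ counter increments. Each counter receives at least $\Lambda$ increments for every edge it retires. At most $QN/\Lambda$ edges are retired in total.

**(c)** At most $\operatorname{vol}(T)$ tokens end in $T$. Every other token requested in $T$ leaves $T$ by a link or a jump. Links account for at most $\Lambda\,\partial_UT$ tokens.

Fix a group $K$, and let $x$ be the sum of $\mathbf 1_u-\mathbf 1_{u'}$ over all jumps in $K$ from $u\in T$ to $u'\notin T$. For $C\in\mathcal C_K$, the value $|x(C)|$ is at most the counter of $C$. One token increments that counter at most $h$ times, so

$$
|x(C)|\le\Lambda\,\partial_KC+h-1\le h\Lambda\,\partial_KC.
$$

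By (T1), the number of these jumps is $x(T\cap K)\le qh\Lambda\,\partial_K(T\cap K)$. An edge belongs to at most one group per level, and jumps occur on $\ell$ levels. Jumps therefore account for at most $\ell qh\Lambda\,\partial_UT$ tokens. Finally, $1+\ell qh\le Q$.

**(a)** The volume bound was shown above. Each node is raised at most $\ell+1$ times, and finding $X_r$ and building its groups takes time $\operatorname{vol}(X_r)\ell^{O(1)}$. Each set $C$ is processed at most once in Stage 2, by scanning its edges and moving its members to new blocks.

It remains to maintain depths and shortest paths. For level $i$, keep an auxiliary graph on the nodes of that level, one hub per block, and a root representing all lower levels. The $i$-links have length $2$, and a hub is joined to the members of its block by edges of length $1$. The distance from a node to the root is twice its depth.

This graph changes only by deletions and node splits. Newly raised nodes and their hubs split off from the root, and other new hubs split off from old hubs. Neither operation decreases a distance.

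The algorithm of Even and Shiloach (1981) therefore applies, with each new node inheriting the distance label of the node it came from. It rescans an edge only when the label of an end increases, and labels can be capped at $O(h)$. Only $O(q\operatorname{vol}(U))$ auxiliary edges are ever created per level, which gives the time bound. ∎

Part (c) acts as a budget. If a set has small boundary and volume, we can keep making requests in it only briefly before all of it has entered $W$. The remaining difficulty is to aim requests at a set we do not know.

## 4 Advancing through Near-Minimum Cuts

An approximate minimum cut may stop far short of the exact one when the two are separated by many cuts of nearly equal value. The procedure Advance crosses such a stretch by running a binary search along all flow paths at once.

### 4.1 The Advance Procedure

The input is a multigraph $H$ with terminals $s,t$ and $m<2^\ell$ edges. Set

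$$
\beta=\frac1{12\ell^3},\qquad \zeta=\frac{\beta}{16\ell},\qquad J=6\ell^2.
$$

We build a chain $L_0\subseteq\dots\subseteq L_J$ of sets containing $s$ but not $t$. The set $L_0$ is a $(1+\zeta)$-fair cut of $H$. The others come from $6\ell$ phases of $\ell$ steps each.

**Start of a phase.** Let $L$ be the current set. Compute one simple path to $t$ for each edge of $\operatorname{cut}(L)$. Each path starts with its edge and then stays outside $L$, and no edge lies on more than two paths.

These paths can be found because $L$ was produced as a fair cut. Restrict the witnessing flow to the nodes outside $L$, scale it by $1+\zeta$, and discard surplus flow paths. The result routes $e(v,L)$ units from each $v\notin L$ to $t$, with congestion at most $1+\zeta$. So (T3) applies.

**One step.** For each path, list in order its nodes that lie outside the current set, omitting $t$. Give the $i$-th node a *bonus* of $\beta2^{-\lfloor\log_2i\rfloor}$. This is at least $\beta/i$, and the bonuses on one path total at most $\beta\ell$.

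Contract the current set into $s$, and join $s$ to each other node with capacity equal to that node's total bonus. The next set in the chain is a $(1+\zeta)$-fair cut of this graph. The bonus edges are then discarded.

### 4.2 Guarantee of Advance

For a set $Y$ with $s\in Y$ and $t\notin Y$, define

$$
\operatorname{in}_j=e_H(Y\setminus L_j,\;Y\cap L_j),\qquad
\operatorname{out}_j=e_H(Y\setminus L_j,\;V(H)\setminus Y).
$$

**Theorem 2.** *Advance takes time $m\ell^{O(1)}$. If its calls to (T2) and (T3) succeed, then $\partial_HL_J\le2\deg_H(s)$. Moreover, every $Y$ that satisfies $\operatorname{out}_j\le(1+\zeta)\operatorname{in}_j$ for all $j$ has $\operatorname{out}_J=0$.*

*Proof.* The paths of a phase have total length at most $2m$, which gives the runtime.

A fair cut has capacity at most $1+\zeta$ times the minimum. Thus $\partial_HL_0\le(1+\zeta)\deg_H(s)$, and each step increases the largest boundary seen so far by a factor of at most $(1+\zeta)(1+\beta\ell)$. The boundary bound follows from $(J+1)\zeta+J\beta\ell<\ln2$.

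Now fix $Y$ as in the statement, and consider the step that produces $L_j$. Its witnessing flow sends at least $(\operatorname{in}_j+\operatorname{bonus}(Y\setminus L_j))/(1+\zeta)$ units from $L_j$ into $Y\setminus L_j$. No flow returns to $L_j$, so all of it leaves through edges counted by $\operatorname{out}_j$. Since $\operatorname{in}_j\ge(1-\zeta)\operatorname{out}_j$, we get

$$
\operatorname{bonus}(Y\setminus L_j)\le2\zeta\operatorname{out}_j. \tag{3}
$$

The sequence $\operatorname{out}_j$ is nonincreasing. Suppose it equals $x>0$ at the start of a phase with current set $L$. Then at least $x/2$ paths begin with an edge from $Y\cap L$ to $Y\setminus L$.

For such a path $P$, let $r(P)$ count the nodes that precede its first exit from $Y$ and lie outside the current set. These are the first $r(P)$ nodes on its list, so each receives a bonus of at least $\beta/r(P)$ from $P$. If a step fails to halve $r(P)$, then $P$ contributes more than $\beta/2$ to the left side of (3). This can happen for at most $4\zeta x/\beta=x/(4\ell)$ paths per step.

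At least $x/4$ paths therefore have $r(P)$ halved in all $\ell$ steps, and they finish with $r(P)=0$. The edge by which such a path first exits $Y$ was counted by $\operatorname{out}$ at the start of the phase and is not counted at the end. Each edge lies on at most two paths, so $\operatorname{out}$ falls by at least $x/8$. After $6\ell$ phases it is less than $2^\ell(7/8)^{6\ell}<1$. ∎

## 5 The Screen Algorithm

### 5.1 Supported Sets

Let $\mu\ge0$ be a supply vector with total $k=\mu(V)$, and let $0<\theta\le1$. Put $\eta=\zeta/4=1/(768\ell^4)$. For $T\subseteq S$, define

$$
\sigma_S(T)=e(T,S\setminus T)+\mu(T).
$$

We call $S$ *supported* if every $T\subseteq S$ satisfies

$$
\max\{e(T,V\setminus S),\;\theta\operatorname{vol}(T)\}\le(1+\eta)\,\sigma_S(T). \tag{4}
$$

Every minimizer of $\partial S+\theta\operatorname{vol}(S)-\mu(S)$ is supported, as one sees by comparing $S$ with $S\setminus T$. Screen finds one small region containing all supported sets.

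We are given a number $B\ge\max\{k/\theta,\ |\operatorname{supp}\mu|,\ 1/\theta,\ 2\}$. We assume $\ell\ge c_0\log_2B$ for a sufficiently large absolute constant $c_0$, and set

$$
A=8Q^2,\qquad p=2A/\eta,\qquad \tau=\lceil1/\theta\rceil,\qquad \Lambda=2Q\tau.
$$

### 5.2 Outline of Screen

For $v\notin W$, let $b(v)=e(v,W)+\mu(v)$. Each node also has an accumulated charge $z(v)$. Charging the whole boundary of $W$ in every round could make that boundary grow exponentially. We use Advance to choose a part of it of size $O(pk)$.

**The selection graph.** Let $W^\circ$ be the union of those components of $G[W]$ that have an edge to $V\setminus W$. The multigraph $H$ has nodes $W^\circ\cup\{s,t\}$ and the following edges:

* $p$ copies of each edge inside $W^\circ$;
* one edge $ut$ for each edge $uv$ with $u\in W$ and $v\notin W$;
* $\tilde\mu(v)$ edges $sv$ for each $v\in W^\circ$.

The integers $\tilde\mu(v)$ are a rounding of $p\mu(v)$. Take a spanning tree of each component, rooted at a node that has an edge leaving $W$. Each node starts with $p\mu(v)$. Working upward, a node keeps the integer part of what it holds and passes the remainder to its parent. The root discards its remainder.

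A set $T$ loses less than one unit for each tree edge leaving it and for each root it contains. These losses can be assigned to distinct edges leaving $T$. Hence

$$
\tilde\mu(W^\circ)\le pk,\qquad \tilde\mu(T)\ge p\mu(T)-\partial T\quad\text{for }T\subseteq W^\circ. \tag{5}
$$

> **Algorithm 1: Screen**
>
> **Input:** $G,\mu,\theta,\ell$.
>
> **Initialize:** start Explore with limit $\Lambda$, and set $z=0$.
>
> **Repeat** for $\ell Ap+1$ rounds:
>
> 1. **Request.** While some $v\notin W$ has $n(v)<\tau(b(v)+z(v))$, request $v$.
> 2. **Select.** Build $H$ and run Advance. For $v\notin W$, set $y(v)=e(v,L_J\setminus\{s\})+\mu(v)$, counting edges in $G$.
> 3. **Charge.** For $v\notin W$, set $z(v)\leftarrow z(v)+y(v)$.
>
> **Return:** $W$ and $U$.

In the next two lemmas we assume that all calls to (T1)–(T3) succeed.

### 5.3 Strong-Locality and Runtime

**Lemma 1.** *Screen makes $B\ell^{O(1)}$ requests and takes time $B\ell^{O(1)}$.*

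*Proof.* By Theorem 2 and (5), each round adds at most $(2p+1)k$ to $z(V)$. So $z(V)\le k\ell^{O(1)}$ throughout.

For each node, $n(v)\le\lceil\tau(b(v)+z(v))\rceil$, with the right side evaluated when $v$ was last requested. The ceiling matters only on $\operatorname{supp}\mu$. Because $W$ only grows, an edge contributes to $b$ at no more than one of its ends. Theorem 1(b) now gives, after every request,

$$
N\le\tau\big(k+z(V)+QN/\Lambda\big)+B=\tau\big(k+z(V)\big)+N/2+B.
$$

Since $\tau k\le2B$, we obtain $N\le B\ell^{O(1)}$. Each selection graph has at most $p(N+k)$ edges.

The exponents in these bounds do not depend on $c_0$. For large $c_0$ both quantities are therefore below $2^{\ell-1}$. By induction on the requests, the size assumptions of Theorems 1 and 2 always hold.

We keep the nodes eligible in Step 1 in a queue. The runtime then follows from Theorems 1(a) and 2. ∎

### 5.4 Convergence of Screen

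Let $G'$ be any spanning subgraph of $G$ that retains every edge with an end in the final set $U$. Node sizes are unchanged. Fix a set $S$ that is supported in $G'$, and write $\sigma=\sigma_S$. In this subsection we count edges in $G'$. Edges touching $W$ are the same in $G$ and $G'$.

For $T\subseteq S$, condition (4) gives $\partial T\le3\sigma(T)$ and $\theta\operatorname{vol}(T)\le2\sigma(T)$. By Theorem 1(c),

$$
n(T)/\tau\le\theta\operatorname{vol}(T)+2Q^2\,\partial T\le A\sigma(T).
$$

After Step 1, every $v\notin W$ has $b(v)+z(v)\le n(v)/\tau$. Step 3 adds $y(v)\le b(v)$ to the charge, and charges in $W$ never change. So $z(v)\le n(v)/\tau$ holds for all nodes at all times. For every $T\subseteq S$ we conclude that

$$
b(T\setminus W)\le A\sigma(T)\ \text{ after Step 1},\qquad z(T)\le A\sigma(T)\ \text{ always}. \tag{6}
$$

The next lemma shows that every round places a substantial charge on the missing part of $S$.

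**Lemma 2.** *In Step 2 of any round, the set $Z=S\setminus W$ satisfies $y(Z)\ge(\eta/A)\,\sigma(Z)$.*

*Proof.* For each set $L_j$ in the chain, put

$$
T_j=(S\cap W^\circ)\setminus L_j,\qquad \sigma_j=\sigma(T_j\cup Z),\qquad a_j=e(Z,S\cap L_j)+\mu(Z).
$$

Then $y(Z)\ge a_j$. No edges leave $W\setminus W^\circ$, so

$$
\sigma_j=e(T_j,S\cap L_j)+\mu(T_j)+a_j.
$$

Both $\sigma(Z)$ and $e(T_j,Z)$ are at most $b(Z)$. Applying (6) to $T_j\cup Z$ gives

$$
\sigma(Z)\le A\sigma_j,\qquad e(T_j,Z)\le A\sigma_j. \tag{7}
$$

If $a_j>\eta\sigma_j$ for some $j$, the first inequality in (7) proves the lemma. Suppose instead that $a_j\le\eta\sigma_j$ for all $j$. We check the hypothesis of Theorem 2 for $Y=\{s\}\cup(S\cap W^\circ)$.

By (4), (7) and $A=p\eta/2$,

$$
\begin{aligned}
\operatorname{out}_j&=p\,e(T_j,W\setminus S)+e(T_j,V\setminus W)\\
&\le p\,e(T_j\cup Z,V\setminus S)+e(T_j,Z)\\
&\le p\,(1+\tfrac32\eta)\,\sigma_j.
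\end{aligned}
$$

Also $\partial T_j\le\partial(T_j\cup Z)+e(T_j,Z)\le(3+A)\sigma_j\le p\eta\sigma_j$. With (5), this gives

$$
\operatorname{in}_j=p\,e(T_j,S\cap L_j)+\tilde\mu(T_j)\ge p(\sigma_j-a_j)-\partial T_j\ge p(1-2\eta)\sigma_j.
$$

Since $\eta\le1/16$, we have $\operatorname{out}_j\le(1+4\eta)\operatorname{in}_j=(1+\zeta)\operatorname{in}_j$.

Theorem 2 now yields $\operatorname{out}_J=0$, so no node of $T_J$ has an edge leaving $W$. Every edge from $Z$ to $S\cap W$ therefore ends in $L_J$. Thus $y(Z)\ge a_J=\sigma(Z)$. ∎

**Theorem 3.** *Under the assumptions of Section 5.1, Screen takes time $B\ell^{O(1)}$ and returns $W\subseteq U$ with $\operatorname{vol}(U)\le B\ell^{O(1)}$. With probability at least $1-B^{-2}$, the following holds for every spanning subgraph $G'$ of $G$ that retains all edges touching $U$: every set supported in $G'$ is contained in $W$.*

*Proof.* There are at most $(\ell+1)2^\ell$ calls to (T1). There are $\ell^{O(1)}$ calls to (T2) and (T3), and we pad their inputs to at least $B\ell$ edges. All calls then succeed with probability at least $1-B^{-2}$. We stop the algorithm if it exceeds the bounds of Lemma 1. On the success event the analysis is deterministic, so $G'$ and $S$ may depend on the run.

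Let $Z_r=S\setminus W$ in Step 2 of round $r$. These sets shrink as $r$ grows. Whenever $Ap$ further rounds remain, Lemma 2 and (6) give

$$
\frac\eta A\sum_{u=r+1}^{r+Ap}\sigma(Z_u)\le z(Z_r)\le A\,\sigma(Z_r),
$$

where $z$ is the final charge. Since $p=2A/\eta$, one of those rounds has $\sigma(Z_u)\le\sigma(Z_r)/2$.

Taking $T=S$ in (4) gives $\operatorname{vol}(S)\le2B$. Hence $\sigma(Z_1)\le\operatorname{vol}(S)+k\le3B$. The algorithm runs long enough for $\ell$ halvings, so some round has

$$
\sigma(Z_r)\le3B\,2^{-\ell}<\theta/2.
$$

Now (4) gives $\operatorname{vol}(Z_r)<1$, so $Z_r$ is empty. ∎

## 6 Cut Improvement with One Flow per Cut

### 6.1 Constructing the Local Graph

We return to weighted graphs. Applying Theorem 3 with $G'$ equal to the explored subgraph will show that the explored region carries a maximum flow as well as containing the optimal sets.

**Theorem 4.** *Let $G$ be undirected with edge weights at least one. Given $R$ and $\varepsilon_0\in(0,1]$, put $M=\operatorname{vol}(R)/\varepsilon_0$. A randomized algorithm computes, in time $\tilde O(M)$, a set $U\supseteq R$ with $\operatorname{vol}(U)=\tilde O(M)$. With probability at least $1-1/(2M)$, the following hold simultaneously for all $\alpha\in(0,1]$ and $\varepsilon\ge\varepsilon_0$:*

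1. *The local graph of $U$ and $G_R(\alpha,\varepsilon)$ have the same minimum cuts, and all of them lie in $U$.*
2. *Every maximum flow of the local graph is a maximum flow of $G_R(\alpha,\varepsilon)$.*

*Proof.* Let $j^*$ be the least integer with $2^{j^*}>\operatorname{vol}(R)$. For $j=1,\dots,j^*$, set $\theta_j=2^{-j}\varepsilon_0$. Let $\mu_j(v)=2^{2-j}d_v$ on $R$ and $\mu_j(v)=0$ elsewhere.

Choose $\ell=O(\log(M+2))$ so that $\ell\ge c_0\log_2B$, where $P=1/\eta=768\ell^4$ and $B=12PM$. Define a multigraph implicitly by replacing each edge of weight $w$ with $\lceil Pw\rceil$ copies and giving node $v$ size $\lceil2Pd_v\rceil$. Since $w\ge1$, the number of copies lies between $Pw$ and $(1+\eta)Pw$. The size of $v$ is at least its new degree and at most $3Pd_v$.

For each $j$, run Screen on this multigraph with supply $P\mu_j$ and penalty $\theta_j/3$. The number $B$ meets the requirements of Section 5.1. Let $U$ be the union of $R$ and all the explored sets. The bounds on time, volume and probability follow from Theorem 3.

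Let $S$ be a minimum cut of the local graph of $U$. First suppose that $2^{-j}\le\alpha\le2^{1-j}$ for some $j\le j^*$. For $T\subseteq S$, comparing the capacities of $S$ and $S\setminus T$ gives

$$
e(T,V\setminus S)+\alpha\varepsilon\operatorname{vol}(T\setminus R)\le e(T,S\setminus T)+\alpha\operatorname{vol}(T\cap R),
$$

where only edges touching $U$ are counted. We have $\theta_j\le\alpha\varepsilon$ and $\alpha+\theta_j\le2^{2-j}$. Therefore

$$
e(T,V\setminus S)+\theta_j\operatorname{vol}(T)\le e(T,S\setminus T)+\mu_j(T).
$$

Multiply by $P$ and apply the rounding bounds. This shows that $S$ satisfies (4) for run $j$, in the multigraph restricted to edges touching $U$. Theorem 3 gives $S\subseteq U$.

For $\alpha\le2^{-j^*}$, comparison with the empty set shows that a minimum cut has $\partial S\le\alpha\operatorname{vol}(R)<1$, and hence $\partial S=0$. On sets with no boundary, (1) is $\alpha$ times a function independent of $\alpha$. The minimum cuts are thus those for $\alpha=2^{-j^*}$, which we have already covered.

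Every cut has local capacity at most its global capacity, with equality for subsets of $U$. Since the local minimum cuts lie in $U$, the two minimum values agree, and so do the sets attaining them. A maximum local flow is feasible in the whole graph and has this common value. It is therefore a global maximum flow. ∎

**Remark.** The answer can be checked. If the minimum cut returned by the solver lies in $U$, then its global capacity equals the value of the flow, which certifies both. Otherwise we rebuild $U$ and try again.

### 6.2 Runtime Guarantee

**Corollary 1.** *Let $G$ be undirected with positive integer weights, and put $M=\operatorname{vol}(R)/\min\{\varepsilon,1\}$. Suppose $\alpha$ and $\varepsilon$ are rationals of $O(\log(M+2))$ bits. Then a maximum flow and minimum cut of $G_R(\alpha,\varepsilon)$, and an exact minimizer of (2), can be computed in expected time $\tilde O(M)$.*

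*Proof.* Apply Theorem 4. Truncating sink capacities at $\operatorname{vol}(R)+1$ changes no minimum cut. After clearing denominators, the local graph has $\tilde O(M)$ edges and integer capacities polynomial in $M+2$.

Wice (2026, Theorem 2.1 and Corollary 5.1) computes an exact maximum flow on $n$ nodes and $m$ arcs, with integer capacities at most $C$, in expected time $(m+n)\log^{O(1)}(n+C)$. Together with the remark above, this proves the first claim.

The set $R$ has quotient at most $1$. By (1), a set has capacity below $\alpha\operatorname{vol}(R)$ exactly when its denominator in (2) is positive and its quotient is below $\alpha$. If $\varepsilon$ has denominator $g$, then distinct quotients differ by at least $(g\operatorname{vol}(R))^{-2}$. Bisection on $\alpha$ therefore finds a minimizer with $O(\log(M+2))$ maximum flows, all using the same set $U$. ∎

Because the minimizer is exact, the conductance guarantees proved for minimizers of (2) by Orecchia and Zhu and by Veldt et al. apply unchanged.

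### 6.3 Optimality

The output itself can have $\Omega(M)$ nodes. Let $\varepsilon\le1$, and let $R$ be a clique on at least four nodes. Join it by one edge to a much larger clique, and by another edge to a pendant path. Write $\nu=\operatorname{vol}(R)$, and give the path $\lfloor\nu/(8\varepsilon)\rfloor$ nodes.

The union of $R$ and the path has quotient at most $4/(3\nu)$. Any other set with positive denominator cuts at least two edges, so its quotient is at least $2/\nu$. The unique minimizer therefore has $\Omega(M)$ nodes, and Corollary 1 is optimal up to logarithmic factors among algorithms that list their output.

On the same example, the expansion rule of SimpleLocal needs $\Omega(M)$ flow computations to reach the end of the path.

## 7 Conclusions and Discussion

For $\ell_1$-regularized cuts in undirected graphs, not knowing the relevant region costs only polylogarithmic factors. The region can be found with approximate flows, once for the whole range of parameters, and then passed to any exact solver. Theorem 4 does not depend on the recent progress in exact maximum flow, which enters only in Corollary 1.

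The powers of the logarithm in our bounds are large, and we have not implemented the method. Reducing them is the main step toward practical use. The tools we call are randomized, and a deterministic version would be of interest. Directed graphs appear to need a new idea. Theorem 1(c) charges for every edge on the boundary of a set, whereas optimality of a directed cut controls only the edges that point outward.
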